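\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Privacy of Minimum, Maximum and Median Queries by a Single Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A database of personal records may try to protect them by refusing every query that covers fewer than $k$ records. Nussbaum and Segal studied this restriction for the speeds of $n$ vehicles on a line. They proved that when $k\geq4$, the speeds can be arranged so that minimum, maximum and median range queries leave one of them undetermined. Their argument consists of two inductions, one of which starts from a table of $45$ query results. In this paper we replace it with a proof of one paragraph, which exchanges the speeds of two adjacent vehicles and changes no answer. The proof covers every $n\geq k\geq4$ and every prescribed vehicle. We also determine exactly which vehicles can have a speed that never appears as an answer, and we reduce the same authors' partial knowledge attack on NeNDS to the sign of a permutation.
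\end{abstract}

\section{Introduction}
Organizations that hold personal data often wish to release statistics about groups while revealing nothing exact about an individual. One of the oldest safeguards is \emph{query-set-size control}, under which a statistic is released only if it is computed from at least $k$ records. Its weakness is that answers can be combined. Dobkin et al.~\cite{djl} study how a sequence of permitted queries exposes a single record, and DeMillo et al.~\cite{ddl} show that median queries on freely chosen sets compromise a database even if it may lie about which value is the median. Nabar et al.~\cite{audit} construct auditors that decide when maximum and minimum queries should be denied.

Nussbaum and Segal~\cite{ns} consider a vehicular network in which the queried sets must be ranges of coordinates. Their privacy guarantee concerns minimum, maximum and median queries on a line, with $k\geq4$. For $n\geq k$, some assignment of speeds hides the speed of the leftmost vehicle \cite[Lemma 2.1]{ns}. For $n\geq2k$, some assignment hides the speed of a vehicle $v_j$ \cite[Lemma 2.2]{ns}, and the accompanying text asserts that any vehicle can serve as $v_j$. Both proofs add one vehicle at a time and choose its speed so as to steer the medians away from the hidden value. The second begins by listing all $45$ answers for eight vehicles, and then has to control the medians of many ranges at once. The authors return to the subject in~\cite{ns-journal}, where they add other topologies and a probabilistic measure of privacy. We have seen only the abstract of that article. Our comparison is with the proofs in~\cite{ns}, which are the simplest we know of.

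In Section~\ref{sec:queries} we prove both lemmas, together with the assertion about an arbitrary vehicle, by one construction and with no induction (Theorem~\ref{thm:main}). Two ingredients have earlier sources. In the four-vehicle base case of \cite[Lemma 2.1]{ns} the hidden speed is the second highest, and we use the same rank in ranges of every size. Protecting records by exchanging values while preserving the released statistics is the \emph{data swapping} idea of Dalenius and Reiss~\cite{swap}. What we add is an arrangement in which an exchange can affect only the second highest speed of a range.

The paper~\cite{ns} also attacks the Nearest Neighbor Data Substitution method (NeNDS) of Parameswaran and Blough~\cite{nends}. In Section~\ref{sec:cf} we give a short proof of that independent result. Section~\ref{sec:conclusions} concludes.

\section{Range Queries with $k$-Limited Results}\label{sec:queries}
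We first recall the model of~\cite{ns} and make precise what it means for a speed to be hidden.

\subsection{Dataset and Query Models}
\subsubsection{Linear Dataset Model}
Vehicles $v_1,\ldots,v_n$ stand at fixed coordinates $x_1<\cdots<x_n$ at a fixed time. An \emph{assignment} is a list $s=(s_1,\ldots,s_n)$ of distinct real speeds. Every range of coordinates contains a consecutive block of vehicles, and we write $[a,b]$ for the block $v_a,\ldots,v_b$.

\subsubsection{Query Model}
A range with $m$ vehicles is \emph{answered} if $m\geq k$, and is refused otherwise. Rank the speeds in an answered range from $1$ (lowest) to $m$ (highest). The available queries are:
\begin{itemize}
  \item $F_{min}$, which returns the speed of rank $1$.
  \item $F_{max}$, which returns the speed of rank $m$.
  \item $F_{med}$, which returns the speed of rank $\lceil m/2\rceil$, the lower median.
\end{itemize}
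The attacker may ask any number of queries, and we let the attacker know $n$, $k$ and all the coordinates.

We say that $s_j$ \emph{cannot be determined} if some assignment $s'$ with $s'_j\neq s_j$ gives the same result as $s$ on every answered query. Refusals do not depend on the speeds. Hence any attacker, even an adaptive or randomized one, behaves identically on $s$ and on $s'$.

\subsection{Analysis of $F_{min}$, $F_{max}$ and $F_{med}$}
\subsubsection{The Case of $k\leq3$}
The restriction $k\geq4$ is needed, as observed in \cite[Section 2.3.3]{ns}. If $k\leq3$, the three queries list all the speeds in each block of three vehicles. When $n\geq5$, no two vehicles lie in exactly the same blocks of three, so the blocks in which a speed appears identify its owner.

\subsubsection{The General Case: $k\geq4$}
For $m\geq4$ we have
\begin{equation}\label{eq:rank}
1<\lceil m/2\rceil<m-1<m,
\end{equation}
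so a query never returns the second highest speed of its range.

\begin{theorem}\label{thm:main}
Let $n\geq k\geq4$, and let $v_j$ be any one of $n$ vehicles on a line. There is an assignment of speeds for which $s_j$ cannot be determined from the $F_{min}$, $F_{max}$ and $F_{med}$ queries.
\end{theorem}

\begin{proof}
Choose an adjacent pair $v_i,v_{i+1}$ that includes $v_j$. Give the highest speeds to its outer neighbors $v_{i-1}$ and $v_{i+2}$ (those that exist), the next two highest to the pair, and lower speeds to all other vehicles. Now exchange the two speeds of the pair, which changes $s_j$. A range containing both members of the pair, or neither, keeps the same set of speeds. An answered range containing just one member ends at $v_i$ or starts at $v_{i+1}$, so it contains exactly one outer neighbor. That member is therefore the second fastest vehicle of the range, both before and after the exchange. The speeds of all other ranks stay the same, so by~\eqref{eq:rank} no answer changes.
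\end{proof}

For example, no query distinguishes
\[
(1,2,7,\mathbf{6},\mathbf{5},8,3,4)
\qquad\text{from}\qquad
(1,2,7,\mathbf{5},\mathbf{6},8,3,4).
\]
Taking $j=1$ in Theorem~\ref{thm:main} gives \cite[Lemma 2.1]{ns}. Taking $n\geq2k$ gives \cite[Lemma 2.2]{ns}, with the hidden vehicle at any prescribed position.

The proof uses only the order of the speeds, so it works with any given set of $n$ distinct values. The two assignments also share that set and agree outside the pair. Thus $s_j$ stays undetermined even if the attacker is told the set of all speeds and the individual speeds of the $n-2$ vehicles outside the pair.

\subsubsection{Speeds That Are Never Returned}
The proofs in~\cite{ns} aim at a more demanding property, namely that $s_j$ is not the answer to any query. Such a speed cannot be determined, since a small change to it preserves all ranks and hence all answers. The first paragraph of the next proof yields both lemmas of~\cite{ns} in this stronger sense too. The rest settles the remaining positions. None of this is needed for Theorem~\ref{thm:main}.

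\begin{lemma}\label{lem:never}
Let $n\geq k\geq4$ and $1\leq j\leq n$. An assignment in which no query returns $s_j$ exists if and only if $j\leq3$, or $j\geq n-2$, or $k\geq5$.
\end{lemma}

\begin{proof}
We treat the positions near the ends first.

\paragraph{Construction for $j\leq3$ or $j\geq n-2$}\mbox{}\\
By reflection, assume $j\leq3$. Make $v_4$ the fastest vehicle and $v_j$ the second fastest. Every answered range that contains $v_j$ also contains $v_4$, so by~\eqref{eq:rank} no query returns $s_j$.

\paragraph{Construction for $k\geq5$ and $4\leq j\leq n-3$}\mbox{}\\
Make $v_{j-2}$ and $v_{j+3}$ the two fastest vehicles and $v_j$ the third fastest. Only four vehicles lie strictly between the two fastest, so an answered range containing $v_j$ contains at least one of those two. Let $m$ be its size. If it contains exactly one, then $s_j$ has rank $m-1$ and~\eqref{eq:rank} applies. If it contains both, then $m\geq6$ and $s_j$ has rank $m-2$, which lies strictly between $\lceil m/2\rceil$ and $m$.

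\paragraph{Impossibility for $k=4$ and $4\leq j\leq n-3$}\mbox{}\\
Suppose that $s_j$ is never returned, and call a vehicle \emph{fast} if its speed exceeds $s_j$. A block of four reveals its ranks $1$, $2$ and $4$. Hence each block of four containing $v_j$ has exactly one fast vehicle. Let $v_a$ be the fast vehicle in $[j-3,j]$. Since $j-3\leq a\leq j-1$, the blocks $[a,a+3]$ and $[a+1,a+4]$ both exist and contain $v_j$. The first shows that none of $v_{a+1},v_{a+2},v_{a+3}$ is fast, and the second then shows that $v_{a+4}$ is fast. So exactly two of the five vehicles in $[a,a+4]$ are fast, and $F_{med}([a,a+4])=s_j$, a contradiction.
\end{proof}

The paragraph before \cite[Lemma 2.2]{ns} says that for $k\geq4$ and $n\geq2k$, any vehicle can be the one whose speed is never returned. By Lemma~\ref{lem:never} this is true for $k\geq5$ and false for $k=4$, for instance when $n=8$ and $j=4$. The two lemmas as stated in~\cite{ns} are unaffected. In the exceptional cases the value $s_j$ must appear as an answer, but the assignment of Theorem~\ref{thm:main} prevents the attacker from attributing it to $v_j$.

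\section{Collaborative Filtering}\label{sec:cf}
An exchange of two values also explains the attack in \cite[Section 3.2]{ns}. Here the exchange can always be detected.

\subsection{The NeNDS Algorithm}
NeNDS~\cite{nends} divides each column of a database into neighborhoods of $N\geq3$ nearby values. In each neighborhood it selects one closed path through all the values, and moves each value to the row of the next. We use only the resulting fact that the rows of a neighborhood are permuted by a single cycle of length $N$.

\subsection{Partial Knowledge Attack on NeNDS}
As in~\cite{ns}, each value has a well-defined original row and published row, so we take the values in a neighborhood to be distinct. Also as there, the attacker sees the published column and can identify its neighborhoods. The proof in~\cite{ns} treats $N=3$ first, then splits the general case in two and traces the path backwards. Parity handles all these cases together.

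\begin{lemma}
An attacker who knows the original rows of $N-2$ values in a neighborhood can determine the original rows of the other two.
\end{lemma}

\begin{proof}
There are two ways to place the remaining values in the remaining rows. Each defines a permutation of the $N$ rows, sending the proposed original row of a value to its published row. The two permutations differ by a transposition, so they have opposite signs. The true one is an $N$-cycle, and is therefore the one of sign $(-1)^{N-1}$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
For $k\geq4$, minimum, maximum and median queries all skip the second highest speed of a range. Two adjacent vehicles that are slower only than their outer neighbors can therefore trade speeds unnoticed. This proves the privacy guarantee of Nussbaum and Segal for every position and every $n\geq k$. Like the original, the guarantee concerns a suitably chosen assignment and does not promise privacy for an arbitrary dataset. A natural further question is how many speeds a single assignment can hide, as a function of $n$ and $k$.

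\end{document}
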